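# Maximal Robustness and Sharp Nuisance Conditions for Dynamic Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Wang, Shi, Wu and Song (2023) split the long-run effect of a treatment policy into immediate and delayed, direct and mediated components. Their consistency guarantee for the delayed components always needs the mediator density, and their limit theorem asks every nuisance estimator to beat the fourth-root rate. We replace these conditions by necessary and sufficient ones. New estimators make the delayed effects triply robust, and on long trajectories no effect needs a correct stationary density ratio. This robustness is maximal. We find the minimax rate for every combination of nuisance errors at fixed trajectory length, and the exact condition for root-$n$ estimation at any length. We also show that normal inference needs less than efficiency does. For the delayed effects, attaining the classical efficiency bound forces the mediator density to be learned faster than the fourth-root rate. Wald intervals remain available when it is learned arbitrarily slowly, at an explicit cost in variance.

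## 1 Introduction

In a mobile health study, a prompt may improve mood directly or by changing sleep and exercise, and either effect may last for days. Ge et al. (2023) model such studies as mediated Markov decision processes (MMDPs). They decompose the average effect of a policy into immediate direct and mediator effects (IDE, IME) and delayed direct and mediator effects (DDE, DME).

Their estimators use the behavior policy $\pi_b$, the mediator density $p_m$, the reward regression $r$, stationary density ratios $\omega$, and $Q$-functions with their average rewards $\eta$. Their Theorem 6.1 gives consistency when one of the sets in the first column of Table 1 is estimated consistently. Their Theorem 6.2 gives efficiency when all the nuisance estimators converge faster than the fourth-root rate.

Three questions remain. First, must the mediator density be correct for the delayed effects? It appears in both of their sets, so randomizing the actions gives no protection against getting it wrong. Second, is the ratio $\omega$ needed? Third, which nuisance rates does inference really require?

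**Contributions.** We answer these questions, treating the nuisance estimators as black boxes. In place of $Q$ we use its continuation part $q$, which is $Q$ minus its immediate reward term.

1. We construct estimators that are consistent under each set in the last two columns of Table 1. No estimator that tolerates every single misspecification can add another set (Theorem 6.1).
2. We determine the minimax rate as a function of the five nuisance errors at fixed trajectory length, and characterize root-$n$ estimability at every length (Theorem 6.2).
3. We give exact conditions for centered normal limits and for attaining the variance of Ge et al., and we compute optimal variances between these two regimes (Theorems 6.3 and 6.4).

**Table 1.** Sets of nuisance functions whose consistent estimation suffices. $T$ is the trajectory length.

| | Ge et al. | This paper, any $T\ge2$ | This paper, $T\to\infty$ |
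|---|---|---|---|
| IDE, IME | $(\omega,\pi_b,p_m)$; $(\omega,\pi_b,r)$; $(p_m,r,Q,\eta)$ | $(\omega,\pi_b,p_m)$; $(\omega,\pi_b,r)$; $(\pi_b,p_m,q)$; $(\pi_b,r,q)$; $(p_m,r,q)$ | $(\pi_b,p_m)$; $(\pi_b,r)$; $(p_m,r,q)$ |
| DDE, DME | $(\omega,\pi_b,p_m)$; $(p_m,r,Q,\eta)$ | $(\omega,\pi_b,p_m)$; $(\pi_b,q)$; $(p_m,r,q)$ | $(\pi_b,p_m)$; $(\pi_b,q)$; $(p_m,r,q)$ |

## 2 Related Work

Triply robust estimation of single-stage mediation effects is due to Tchetgen Tchetgen and Shpitser (2012). Qi and Zhang (2026) obtain quadruple robustness by fitting additional regressions. Zheng and van der Laan (2017) treat a finite horizon using products of weights over the whole history. Later work on dynamic mediation studies linear models with several mediators (Luo et al., 2023) and excursion effects (Qian, 2025). For the four effects considered here, the theorems of Ge et al. are the strongest that we know of.

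In off-policy evaluation, efficiency under product rates was established by Kallus and Uehara (2022) and Liao et al. (2022). The former also show that the Markov assumption lowers the efficiency bound. Shi et al. (2021) relax the rates by learning an additional conditional density ratio, and van der Laan and Kallus (2026) learn occupancy ratios without Bellman completeness. Our estimators draw on the doubly robust backup of Jiang and Li (2016), the mixed marginal and stepwise weights of Yuan et al. (2021), and the truncated weights of Hu and Wager (2023). These papers do not involve cross-world mediator distributions.

The black-box formulation of lower bounds comes from Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), who study independent observations. Hiding a variable in a fine random partition is a known device. See Robins and Ritov (1997) and, in reinforcement learning, Foster et al. (2022) and Jia et al. (2024).

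## 3 Preliminaries

### 3.1 Data Generating Process

Given the state $S_t$, an action $A_t$ is drawn from $\pi_b(\cdot\mid S_t)$ on a finite set. A mediator $M_t$ is then drawn from the density $p_m(\cdot\mid S_t,A_t)$, taken with respect to a probability measure $dm$. The law of $(R_t,S_{t+1})$ given the history depends only on $X_t=(S_t,A_t,M_t)$. Write
$$O_t=(X_t,R_t,S_{t+1}),\qquad r(x)=\mathbb E[R_t\mid X_t=x].$$
A generic tuple is $O=(X,R,S')$. We observe $N$ independent stationary trajectories of $T\ge2$ tuples each. Limits are taken as $n=NT\to\infty$, and $N=1$ is allowed.

### 3.2 Problem Formulation

We compare two known policies $\pi_e$ and $\pi_0$. An estimator receives the data and preliminary estimates of the nuisance functions, which we call *pilots* and treat as nonrandom.

By conditioning, the upper bounds apply to pilots trained on independent data. Cross-fitting then recovers the full sample size (Chernozhukov et al., 2018). This replaces the VC-class conditions of Ge et al.

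## 4 Effect Decomposition

A *rule* $\Gamma(a',a\mid s)$ is a distribution on pairs of actions. The mediator is drawn as under $a'$, and the reward and next state as under $a$. A policy $\pi$ is the rule $\pi(a\mid s)1(a'=a)$. The cross-world rule is $G(a',a\mid s)=\pi_e(a'\mid s)\pi_0(a\mid s)$. Define
$$(\Gamma f)(s)=\sum_{a',a}\Gamma(a',a\mid s)\int f(s,a,m)p_m(m\mid s,a')\,dm,\qquad (\mathcal PV)(x)=\mathbb E[V(S')\mid X=x].$$

A *process* consists of a past rule $\Gamma$ and a current rule $\Gamma'$. Its state kernel is $K=\Gamma\mathcal P$, with stationary law $p$. Its average reward is $\eta=pg$, where $g=\Gamma'r$. Five processes are needed.

| Process | $\pi_e$ | $G_e$ | $\pi_{e,0}$ | $G_0$ | $\pi_0$ |
|---|---|---|---|---|---|
| Past rule | $\pi_e$ | $\pi_e$ | $\pi_e$ | $G$ | $\pi_0$ |
| Current rule | $\pi_e$ | $G$ | $\pi_0$ | $\pi_0$ | $\pi_0$ |

IDE, IME, DDE and DME are the four successive differences of these average rewards, from left to right. Their causal interpretation is given by Theorem 4.1 of Ge et al. We fix one effect, write it as $\theta=\eta_1-\eta_2$, and omit the process index when possible.

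For each process, let $\omega$ be the density of $p$ with respect to the observed state law. Put
$$V=\sum_{t\ge0}(K^tg-\eta),\qquad q=\mathcal PV-\eta,\qquad\text{so that}\qquad V=\Gamma'r+\Gamma q. \tag{1}$$
The $Q$-function of Ge et al. is $q$ plus a reward term computed from $r$ and $p_m$. Estimates of $(Q,r,p_m)$ therefore yield an estimate of $q$ at the slowest of their three rates.

## 5 Dynamic Treatment Effects Evaluation

### 5.1 Weights and Residuals

For a rule $\Gamma$, define
$$w_\Gamma(X)=\frac{\sum_{a'}\Gamma(a',A\mid S)\,p_m(M\mid S,a')}{\pi_b(A\mid S)\,p_m(M\mid S,A)},$$
$$e_\Gamma(f)=\frac{1}{\pi_b(A\mid S)}\sum_a\Gamma(A,a\mid S)\Big\{f(S,a,M)-\int f(S,a,m)p_m(m\mid S,A)\,dm\Big\}.$$
Then $\mathbb E[w_\Gamma f\mid S]=\Gamma f$. Write $w=w_\Gamma$ and $w'=w_{\Gamma'}$. The mediator, reward and transition residuals are
$$e^m=e_{\Gamma'}(r)+e_\Gamma(q),\qquad e^r=w'(R-r),\qquad e^q=w\{V(S')-q-\eta\}.$$
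We also use the backward residual $B(O)=\omega(S)w(X)-\omega(S')$. Since $pK=p$,
$$\mathbb E[B(O)\mid S']=0. \tag{2}$$

For $x\in\{m,r,q\}$, put
$$\psi^x=\omega_1e_1^x-\omega_2e_2^x,\qquad \zeta^x(O_0,O_1)=B_1(O_0)e_1^x(O_1)-B_2(O_0)e_2^x(O_1).$$
The sum $\psi=\psi^m+\psi^r+\psi^q$ is the efficient influence function of Ge et al. Thus $\sigma^2=\mathbb E\psi^2$ is their efficiency bound. Let $\tau_x^2=\mathbb E(\zeta^x)^2$.

Hats denote substitution of the pilots $(\hat\omega,\hat\pi_b,\hat p_m,\hat r,\hat q)$, with $\hat V=\hat\Gamma'\hat r+\hat\Gamma\hat q$. Angle brackets $\langle\cdot\rangle$ denote the average over all trajectories and all times at which the expression is observed. A ratio with zero denominator is set to zero.

### 5.2 Look-Ahead Estimators

In the usual estimating function for $G_0$, the pilot $\hat p_m$ enters both $\hat w(X_t)$ and $\hat V(S_{t+1})$. Its error is thus multiplied by itself. The mediator observed at time $t+1$ can remove one of these factors. Define
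$$\hat Y_t=\hat V(S_t)+\hat e^m(O_t)+\hat e^r(O_t),\qquad \hat\Omega_{t,k}=\hat\omega(S_t)\prod_{l=0}^{k-1}\hat w(X_{t+l}).$$
For $1\le k<T$, set
$$\hat\eta^{(k)}=\frac{\langle\hat\Omega_{t,k}\{\hat Y_{t+k}-\hat q(X_{t+k-1})\}\rangle}{\langle\hat\Omega_{t,k}\rangle},\qquad \hat\theta^{(k)}=\hat\eta^{(k)}_1-\hat\eta^{(k)}_2 .$$

### 5.3 Multiply Robust Estimators

For $D\subseteq\{m,r\}$, let $\hat\eta_D$ solve
$$\Big\langle\hat\omega\big[\hat w\{\hat V(S')-\hat q-\eta\}+\hat e^m+\hat e^r\big]\Big\rangle+\sum_{x\in D}\big\langle\hat B(O_t)\,\hat e^x(O_{t+1})\big\rangle=0, \tag{3}$$
and put $\hat\theta_D=\hat\eta_{D,1}-\hat\eta_{D,2}$. The first average is the estimating function of Ge et al. The remaining terms are lag-one corrections.

The final estimator $\tilde\theta_D$ applies two safeguards.

1. Project $\hat\theta_D$ onto $[\hat\theta^{(1)}-n^{-1/4},\hat\theta^{(1)}+n^{-1/4}]$.
2. Let $I_k=[\hat\theta^{(k)}-\ell_k,\hat\theta^{(k)}+\ell_k]$, where $\ell_k=7C_0^2\varrho^{k-1}$. Project the result of step 1 onto $I_1\cap\dots\cap I_{\hat k}$. Here $\hat k$ is the largest $k\le\min(T-1,\lceil\log\log n\rceil)$ for which the intersection is nonempty.

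The constants $C_0,\varrho$ are those of Assumption 1 below. Only step 2 needs known values for them.

### 5.4 Learning Nuisance Functions

For the delayed effects, $q$ can be learned without a mediator model. By (1),
$$\mathbb E\left[\frac{\pi_0(A_1\mid S_1)R_1+\sum_a\Gamma(A_1,a\mid S_1)\,q(S_1,a,M_1)}{\pi_b(A_1\mid S_1)}-q(X_0)-\eta\;\middle|\;X_0\right]=0.$$
This equation is linear in $(q,\eta)$ and involves no other nuisance function except $\pi_b$.

It determines $q$ up to a constant. The difference $f$ of two bounded solutions satisfies $\mathcal P\Gamma f-f=c$. Applying $p\Gamma$ gives $c=0$, and ergodicity then makes $\Gamma f$, and hence $f$, constant. The other pilots can be fitted as in Ge et al.

## 6 Statistical Guarantees

**Assumption 1.** There are constants $C_0<\infty$ and $\varrho\in(0,1)$ such that:

- (a) the behavior kernel and each kernel $K$, with their stationary laws $p$, satisfy $\|K^tf-pf\|_\infty\le C_0\varrho^t\|f\|_\infty$ for all $t\ge0$;
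- (b) the conditional densities $\pi_b,\hat\pi_b,p_m,\hat p_m$ take values in $[1/C_0,C_0]$;
- (c) $|R|,|\hat r|,|\hat q|\le C_0$, $\;0\le\omega,\hat\omega\le C_0$, and $\mathbb E\hat\omega(S)\ge1/C_0$.

Part (a) makes explicit the exponential convergence to stationarity that Ge et al. invoke. A *configuration* is an MMDP together with pilots satisfying Assumption 1. Configurations may change with $n$, so our guarantees are uniform.

Let $\epsilon_\omega,\epsilon_\pi,\epsilon_m,\epsilon_r,\epsilon_q$ be upper bounds on the $L_2$ errors of the five pilots under the observed law. They cover both processes in $\theta$, and $q$ is always compared modulo constants. Put
$$(\epsilon_*,\epsilon_\dagger)=\begin{cases}(\epsilon_r,\ \epsilon_\omega)&\text{for IDE and IME},\\(\epsilon_q,\ \epsilon_\omega+\epsilon_m)&\text{for DDE and DME},\end{cases}\qquad \mathfrak b=\epsilon_\pi(\epsilon_m+\epsilon_r+\epsilon_q)+\epsilon_m\epsilon_* .$$

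The upper bounds hold for all policies and for general state and mediator spaces. Unless stated otherwise, the lower bounds refer to the following *binary setting*. The policies $\pi_e$ and $\pi_0$ always choose 1 and 0 respectively, $M$ and $R$ are signs, and the state space is $\{\pm1\}\times[0,1]$. The constants $C_0$ and $1/(1-\varrho)$ exceed an absolute constant. Every result holds for each of the four effects separately.

**Theorem 6.1 (Maximal Robustness).**

1. For every $D$, $\tilde\theta_D-\theta\to0$ in probability whenever $\mathfrak b+\epsilon_\omega\epsilon_q/T\to0$. In particular, each set in the last two columns of Table 1 suffices.
2. Let $T$ be fixed or tend to infinity. Let $E$ be a set of nuisance functions that contains none of the sets in the corresponding cell of Table 1. No estimator is uniformly consistent both over the configurations in which the pilots in $E$ are exact and over those in which at most one of the five pilots is inexact.

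Next, let $\mathcal R$ be the infimum of the numbers $\delta$ for which some estimator satisfies $\Pr(|\hat\theta-\theta|>\delta)\le1/4$ in every configuration with the given error bounds. Define
$$\mathfrak r=\begin{cases}\epsilon_\pi\epsilon_m+\epsilon_\pi\epsilon_r+\epsilon_m\epsilon_r+\min\{\epsilon_\omega,\epsilon_\pi\epsilon_q\}&\text{for IDE and IME},\\ \epsilon_\pi\epsilon_m+\min\{\epsilon_q,\epsilon_\pi\epsilon_r\}+\min\{\epsilon_\omega,(\epsilon_\pi+\epsilon_m)\epsilon_q\}&\text{for DDE and DME}.\end{cases}$$

**Theorem 6.2 (Minimax Rate).** Let the five error bounds be arbitrary numbers in $[0,1]$.

1. For each fixed $T\ge2$,
$$\mathcal R\asymp n^{-1/2}+\mathfrak r+\epsilon_\omega\epsilon_q .$$
The upper bound, and the lower bound $\mathcal R\gtrsim n^{-1/2}+\mathfrak r$, hold with constants free of $T$.
2. Along any sequence $(N,T)$, $\mathcal R=O(n^{-1/2})$ if and only if $\mathfrak r+\epsilon_\omega\epsilon_q=O(n^{-1/2})$.

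For inference we use the condition
$$\mathfrak b+\epsilon_\omega\epsilon_q=o(n^{-1/2}). \tag{4}$$

**Theorem 6.3 (Asymptotic Normality).** Suppose that all five errors tend to zero, that (4) holds, and that $\epsilon_\dagger\epsilon_x=o(n^{-1/2})$ for each $x\in\{m,r\}\setminus D$. Put
$$\sigma_D^2=\sigma^2+\frac{T}{T-1}\sum_{x\in D}\tau_x^2 .$$
Then $\tilde\theta_D=\hat\theta_D$ with probability tending to one. If $\sigma_D^2\to v$, then $\sqrt n(\hat\theta_D-\theta)\rightsquigarrow N(0,v)$. The empirical second moments of $\hat\psi$ and $\hat\zeta^x$ yield a consistent estimate of $\sigma_D^2$.

For fixed $T$, the rate conditions of Ge et al. imply these hypotheses with $D=\varnothing$. The single estimator $\tilde\theta_\varnothing$ therefore has their variance and the larger robustness of Table 1.

With $D=\{m,r\}$, the only rate condition is (4). For a delayed effect in a randomized trial it reads $\epsilon_q(\epsilon_\omega+\epsilon_m)=o(n^{-1/2})$.

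The converse needs three definitions.

- A *tabular* model $P_0$ has state $(Z,\Xi)$, where $\Xi$ is an independent uniform draw from $[0,1]$ at each step. The variables $(Z,A,M,R)$ form a finite MMDP with positive conditional probabilities, in which $R$ and $Z'$ are independent given $(Z,A,M)$. We use its nuisance functions as pilots, and take $C_0$ and $1/(1-\varrho)$ large enough for $P_0$.
- A sequence $P_n$ of MMDPs on the same spaces is *local* if it obeys Assumption 1 and the error bounds, and the law of the finite-valued coordinates of $(O_0,O_1)$ converges to that under $P_0$.
- An estimator is *regular with variance $v$* at $P_0$ if $\sqrt n\{\hat\theta-\theta(P_n)\}\rightsquigarrow N(0,v)$ along every local sequence.

**Theorem 6.4 (Efficiency).** Suppose that all five error bounds tend to zero and that $\epsilon_\omega,\epsilon_m,\epsilon_r,\epsilon_q\ge n^{-1/2}$.

1. If (4) fails, there is a tabular model at which no estimator is regular.
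2. Let $T\to\infty$, and suppose $\liminf\sqrt n\,\epsilon_\omega\epsilon_x>0$ for each $x\in D$. For all policies and every tabular model, a regular estimator has variance
$$v\ge\sigma^2+\sum_{x\in D}\tau_x^2 .$$
3. Let $T\to\infty$, and suppose that $\epsilon_\dagger(\epsilon_m+\epsilon_r)$ is not $o(n^{-1/2})$. There is a tabular model at which every regular estimator has $v>\sigma^2$.

Under these standing conditions and with $T\to\infty$, the limit $N(0,\sigma^2)$ is thus attainable at every tabular model exactly when (4) holds and $\epsilon_\dagger(\epsilon_m+\epsilon_r)=o(n^{-1/2})$. For the delayed effects this forces $\epsilon_m=o(n^{-1/4})$. For the immediate effects it forces no individual fourth-root rate.

Part 2 also shows that the corrections in (3) cost no more variance than necessary. This holds for the immediate effects, and for the delayed effects when $\epsilon_m=O(\epsilon_\omega)$.

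All proofs are in the appendices.

## 7 Toy Example

Let $P_\circ$ be the model in the binary setting with independent uniform signs $Z_t$, fair actions, and
$$\mathbb E[M\mid Z,A]=A/2,\qquad r=\{Z+(1+A)M\}/8 .$$
For DME we have $\omega=1$, $q=0$ and $w_1-w_2=(1-A)M$. Hence
$$\psi=(1-A)MZ'/8,\qquad \zeta^m=(1-A_0)M_0(1-A_1)M_1/4,$$
which gives $\sigma^2=1/128$ and $\tau_m^2=2/128$.

Suppose $\pi_b$ is known, $T\to\infty$, $\epsilon_r=\epsilon_q=n^{-1/2}$, and $\epsilon_\omega=\epsilon_m=n^{-\gamma}$ with $0<\gamma\le1/2$. The smallest variance of a regular estimator is $1/128$ when $\gamma>1/4$. It is exactly $3/128$ for every $\gamma\le1/4$, and is then attained by $\hat\theta_{\{m\}}$.

## 8 Conclusion

Using consecutive transitions removes the need for a correct mediator density, and long trajectories remove the need for a correct density ratio. The resulting conditions for consistency, root-$n$ estimation and efficiency are sharp when only the accuracy of the five pilots is known. Smoothness assumptions or additional pilots fall outside these lower bounds.

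Two quantities remain undetermined. One is the exact rate when $T\to\infty$ and $\epsilon_\omega\epsilon_q$ dominates. The other is the optimal variance of the delayed effects when $\epsilon_m\gg\epsilon_\omega$.

## A Auxiliary Lemmas

Throughout, $\|\cdot\|$ is the $L_2$ norm under the observed law. The positive constants $c,C$ may change from line to line. By Assumption 1(b), evaluating a function at a fixed action increases its norm by at most a constant factor.

### A.1 Variance and Bias

**Lemma A.1.** If $f$ depends on $k+1\le T$ consecutive tuples, then $\operatorname{Var}\langle f\rangle\le C(k+1)^2\|f\|^2/n$.

*Proof.* By Assumption 1(a), the tuples are $\varphi$-mixing with geometrically decaying coefficients. The inequality $|\operatorname{Cov}(f_1,f_2)|\le2\varphi^{1/2}\|f_1\|\|f_2\|$ (Ibragimov, 1962) bounds the sum of the absolute autocovariances by $C(k+1)\|f\|^2$. The average has $N(T-k)\ge n/(k+1)$ terms. ∎

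**Lemma A.2.** Let $\delta=\mathcal P(g+\Gamma\hat q)-\hat q-\eta$. Then $\|\delta\|\le C\epsilon_q$, and
$$\mathbb E[\hat Y_t\mid S_t]=g+\Gamma\hat q+\xi_m+\xi_r, \tag{5}$$
where $\mathbb E|\xi_m|\le C\epsilon_\pi\epsilon_m$ and $\xi_r=\mathbb E[(\hat w'-w')(r-\hat r)\mid S_t]$. Moreover, with $d_k=\mathbb E[\hat\omega\,K^{k-1}\Gamma\delta]$,
$$\big|\mathbb E[\hat\Omega_{0,k}\{\hat Y_k-\hat q(X_{k-1})-\eta\}]-d_k\big|\le C^k\mathfrak b, \tag{6}$$
$$|d_k|\le\min\{C^k\epsilon_\omega\epsilon_q,\ 3C_0^2\varrho^{k-1}\mathbb E\hat\omega\}. \tag{7}$$

*Proof.* By (1), $\delta=(\mathcal P\Gamma-I)(\hat q-q)$, and this operator annihilates constants. Stationarity makes $\mathcal P$ a contraction in $L_2$, and $\Gamma$ is bounded in $L_2$. Hence $\|\delta\|\le C\epsilon_q$.

For bounded $f$, direct calculation gives
$$\mathbb E[\hat\Gamma f+\hat e_\Gamma(f)\mid S]-\Gamma f=\sum_{a',a}\Gamma(a',a\mid S)\Big\{\frac{\pi_b(a'\mid S)}{\hat\pi_b(a'\mid S)}-1\Big\}\int f(S,a,m)(p_m-\hat p_m)(m\mid S,a')\,dm .$$
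Its $L_1$ norm is at most $C\epsilon_\pi\epsilon_m$. Apply this identity to $(\Gamma,\hat q)$ and to $(\Gamma',\hat r)$, and use $\mathbb E[\hat e^r\mid S]=\Gamma'(r-\hat r)+\xi_r$. This proves (5).

If a rule is a policy $\pi$, its weight is $\pi/\pi_b$ and has error at most $C\epsilon_\pi$. The weight of $G$ has error at most $C(\epsilon_\pi+\epsilon_m)$. The rule $G$ occurs only as a current rule in the immediate effects, and only as a past rule in the delayed effects. Therefore
$$\mathbb E|\xi_m|+\mathbb E|\xi_r|+\|\hat w-w\|\,\|\delta\|\le C\mathfrak b .$$

By (5), the expectation in (6) equals $\mathbb E[\hat\Omega_{0,k}\{\delta(X_{k-1})+(\xi_m+\xi_r)(S_k)\}]$. Dropping $\xi_m+\xi_r$ and replacing each $\hat w$ by $w$ changes it by at most $C^k\mathfrak b$. What remains is $d_k$.

Finally, $\Gamma\delta=F-\eta$, where $F=Kg+K\Gamma\hat q-\Gamma\hat q$ satisfies $pF=\eta$ and $|F|\le3C_0$. Assumption 1(a) gives the second bound in (7). Since $pK^{k-1}\Gamma\delta=0$, we may replace $\hat\omega$ by $\hat\omega-\omega$ in $d_k$. The Cauchy–Schwarz inequality then gives the first bound. ∎

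### A.2 Hard Instances

A *labelled model* is a finite MMDP with state $(Z,U)$, where $U$ is the label. Its *visible law* is the law of the data with all labels removed.

To represent such a model with state $(Z,\Xi)$, divide $[0,1]$ into equal cells and assign $J$ cells to each label. Given the label $U_t$, draw $\Xi_t$ uniformly from its cells. Every assignment yields a fully observed MMDP. It has the same effects and the same constants in Assumption 1 as the labelled model, and its nuisance functions are those of the labelled model evaluated at the label of $\Xi$. A model without labels is represented by drawing $\Xi_t$ independently and uniformly.

**Lemma A.3.** Choose the assignment uniformly at random. The resulting mixture law of the data is within $Cn^2/J$ in total variation of the visible law augmented by independent uniform $\Xi_t$.

*Proof.* Condition on the visible data and all labels. Two of the at most $2n$ states share a cell with probability at most $Cn^2/J$. Given that none do, permutation symmetry makes the cells a uniformly distributed tuple of distinct cells. Both statements also hold for independent uniform draws. ∎

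We take $J/n^2$ arbitrarily large. When the pilots do not depend on $\Xi$, lower bounds then reduce to comparisons of visible laws.

In the constructions below, signs are specified by their conditional means and are conditionally independent unless stated otherwise. Actions are fair unless stated otherwise. In the binary setting, all state transition probabilities are within an absolute factor of uniform, so Assumption 1 holds with absolute constants.

**Lemma A.4.** Consider any row of the following table.

| Effects | Pair $(x,y)$ | Third nuisance $z$ |
|---|---|---|
| IDE, IME | $(\pi_b,p_m)$, $(\pi_b,r)$ or $(p_m,r)$ | none |
| IDE, IME | $(\pi_b,q)$ | $\omega$ |
| DDE, DME | $(\pi_b,p_m)$ | none |
| DDE, DME | $(\pi_b,r)$ | $q$ |
| DDE, DME | $(\pi_b,q)$ or $(p_m,q)$ | $\omega$ |

There is a model $P_0$ without labels and, for all small $\alpha,\beta>0$, a labelled model $P_1$ such that:

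- the visible laws are equal for all $N$ and $T$, while $|\theta(P_1)-\theta(P_0)|\asymp\alpha\beta$;
- the nuisances $x$ and $y$ differ between the models by $O(\alpha)$ and $O(\beta)$ in supremum norm;
- the nuisance $z$ does not depend on the label and differs by $O(\alpha\beta)$;
- the other nuisances agree.

*Proof.* **Part I. Two families without labels.** For the immediate effects, give $M,R,Z'$ the respective means
$$\mu A,\qquad \nu(1+Z)(1+A)M,\qquad \kappa .$$
Let $P_0$ have $(\mu,\nu,\kappa)=(1/2,1/8,0)$. States are independent, $q$ is constant, and $\mathrm{IDE}=\mathrm{IME}=\mu\nu(1+\kappa)$. Only $\kappa$ affects the stationary laws.

For the delayed effects, use the means
$$\frac A2+\mu\Big(Z-\frac A8\Big),\qquad \nu\Big(Z-\frac M4\Big),\qquad \kappa\,\frac{M-A/2}{1-AZ/8}.$$
Let $P_0$ have $(\mu,\nu,\kappa)=(0,1/8,1/4)$. All three relevant processes have $g=\nu(1-\mu/4)Z$. When $\kappa=1/4$, they satisfy
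$$\mathbb E[Z'\mid Z]=\bar z+\tfrac\mu4(Z-\bar z),$$
where $\bar z=1/8$ under $G$, and $\bar z=0$ under $\pi_e$ and $\pi_0$.

Thus the stationary mean is $\bar z$, and $V=\nu Z$ up to a constant. It follows that $\mathrm{DME}=-\mathrm{DDE}=\nu(1-\mu/4)/8$. Changing $\mu$ alters neither $q$ nor these stationary laws. Changing $\nu$ alters $q$ but not the stationary laws. When $\mu=0$ and $\kappa$ varies, $\mathrm{DME}=-\mathrm{DDE}=\nu\kappa/2$.

**Part II. Pairs containing $\pi_b$.** For $y=p_m,r,q$, increase $\mu,\nu,\kappa$ respectively by $\alpha\beta$, and call the resulting model $P_+$. Exactly one conditional mean changes, say from $f_0$ to $f_+$.

In $P_1$, let $U$ be a fresh uniform sign at each step, let $\Pr(A=1\mid Z,U)=(1+\alpha U)/2$, and replace that mean by
$$f_++U(2A-1)(f_0-f_+)/\alpha .$$
In the observed process $\mathbb E[U\mid Z,A]=\alpha(2A-1)$, and $U$ affects only one variable after $A$. The visible mean is therefore $f_0$, and the visible law is that of $P_0$.

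Under any rule, $U$ is independent of the actions and averages out. The effects and the target stationary laws of $Z$ are therefore those of $P_+$. The behavior stationary law of $Z$ is that of $P_0$, and $U$ is independent of $Z$ in all stationary laws.

If $y\ne q$, the function $q$ is that of $P_+$, because it averages over the next label. If $y=q$, it differs from that of $P_0$ by $O(\beta)$. The claims now follow from Part I.

**Part III. The remaining pairs.** Start from $P_0$, let $U$ be a fresh uniform sign, and add $\alpha UA$ to the mean of $M$. Add $\beta U(1-A)M$ to the mean of $R$ for the immediate effects, and to the mean of $Z'$ for the delayed effects.

For each observed action, only one perturbation is active and it averages out. The visible law is unchanged. Under $G$ both are active, and $\mathbb E[\beta UM]=\alpha\beta$.

In the immediate case, the average reward of $G_e$ increases by $\alpha\beta$, while $\omega=1$ and $q$ stays constant. In the delayed case, the stationary mean of $Z$ under $G$ increases by $\alpha\beta$. Both delayed effects then change by $\alpha\beta/8$ in absolute value. The ratio $\omega$ changes by $O(\alpha\beta)$ and does not depend on the label, and $q$ changes by $O(\beta)$. ∎

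**Lemma A.5.** There is a model $P_0$ without labels with the following property. For each $k\ge1$ and $\alpha,\beta\in[0,1/2]$, put $\lambda=\alpha\beta(2k)^{-k}$. There is a labelled model $P_1$ such that:

- $\omega$ and $q$ differ from those of $P_0$ by at most $C_k\alpha$ and $C_k\beta$, and the other nuisances agree;
- $|\theta(P_1)-\theta(P_0)|=\lambda/16$;
- the Kullback–Leibler divergence of its visible law from that of $P_0$ is at most $2^{1-k}n\lambda^2$, and is zero if $k\ge T$.

*Proof.* In $P_0$, let the $Z_t$ be independent uniform signs. Give $M$ and $R$ the means $A/2$ and $Z\{1+(1+A)M\}/8$. Put
$$(h,\chi)=\begin{cases}(2A-1,\ A)&\text{for the immediate effects},\\((1-A)M,\ 1-A)&\text{for the delayed effects}.\end{cases}$$

In $P_1$, the label consists of signs $U^0,\dots,U^k$. The next $U^0$ has mean $\alpha h$. For $l\ge1$, the next $U^l$ has mean $\chi U^{l-1}/(2k)$. The mean of $Z'$ is $\beta U^k$. Since $(1\pm\frac1{2k})^k\in[1/2,2]$, the constants in Assumption 1 do not depend on $k$.

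When $\alpha=0$, every stationary law is uniform, so $\omega=1$. When $\beta=0$, $q$ is constant. Both functions are smooth in $(\alpha,\beta)$, which proves the first claim.

Extend each trajectory to negative times. The pairs $(A_t,M_t)$ are independent and identically distributed. Given all of them, the $Z_t$ are independent, with means
$$\lambda\,h_{t-k-2}\prod_{l=2}^{k+1}\chi_{t-l}. \tag{8}$$
In the immediate case, $Z$ has mean $\lambda$ under $\pi_e$. In the delayed case, it has mean $\lambda/2$ under $G$ and mean zero under both policies. This proves the second claim.

Under the behavior policy, the square of (8) has expectation at most $2^{-k}\lambda^2$. A sign with mean $u$ has divergence at most $u^2$ from a uniform sign. Summing over the at most $2n$ states gives the divergence bound.

If $k\ge T$, multiply (8) over any nonempty subset of $\{0,\dots,T\}$. The earliest factor $h$ has a negative time index that appears in no other factor, and it has mean zero. Hence the observed $Z_t$ are independent uniform signs given the observed actions and mediators. The visible laws are then equal. ∎

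## B Proof of Theorem 6.1

**Part I. Consistency.** Since $\hat w\ge w/C$, we have $\mathbb E\hat\Omega_{0,k}\ge C^{-k}$. By Lemma A.1, the numerator and denominator of $\hat\eta^{(k)}$ concentrate at their means for each fixed $k$.

It suffices to argue along subsequences. We may assume that $T$ is constant or diverges, and that $\epsilon_\omega\epsilon_q$ tends to zero or is bounded away from zero.

If $\epsilon_\omega\epsilon_q\to0$, then (6) and (7) show that $\hat\theta^{(k)}$ is consistent for each fixed $k$.

Otherwise $T\to\infty$ and $\epsilon_q$ is bounded away from zero. The condition $\mathfrak b\to0$ then implies $\|\hat w-w\|\to0$, so $\mathbb E\hat\Omega_{0,k}=\mathbb E\hat\omega+o(1)$. By (6) and (7),
$$|\hat\theta^{(k)}-\theta|\le6C_0^2\varrho^{k-1}+o_p(1).$$
In both cases $\theta\in I_k$ with probability tending to one, for each fixed $k<T$.

If $T\to\infty$, then $\hat k\ge k$ and $|\tilde\theta_D-\theta|\le2\ell_k$ with probability tending to one. Since $k$ is arbitrary, $\tilde\theta_D$ is consistent.

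If $T$ is constant, the first case applies, so the first safeguard returns a consistent estimator. Projecting it onto an interval that contains $\theta$ cannot increase its error.

**Part II. Maximality.** Form a graph on the five nuisances whose edges are the products in $\mathfrak b$. Add the edge $(\omega,q)$ when $T$ is fixed. The sets in the corresponding cell of Table 1 are exactly its minimal vertex covers. Thus some edge $(x,y)$ is disjoint from $E$.

Take $P_0,P_1$ from Lemma A.4, or from Lemma A.5 with $k=T$, with small fixed $\alpha,\beta$. Use the nuisances of $P_0$ as pilots, except that the third nuisance, if there is one, is taken from $P_1$. These pilots do not depend on the label.

Under $P_1$, all pilots in $E$ are exact. Under $P_0$, at most one pilot is inexact. The visible laws agree and the effects differ by a fixed amount. By Lemma A.3, no estimator is uniformly consistent over both classes. ∎

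## C Proof of Theorem 6.2

**Part I. Upper bound.** Lemmas A.1 and A.2 bound the errors of three estimators. Each bound holds up to a constant factor and a term $O_p(n^{-1/2})$.

- The estimator $\hat\theta^{(1)}$ has error $\mathfrak b+\epsilon_\omega\epsilon_q$.
- Set $\hat q=0$ and estimate each $\eta$ by $\langle\hat\omega(S_t)\hat Y_t\rangle$. By (5), the error is $\epsilon_\omega+\epsilon_\pi(\epsilon_m+\epsilon_r)$, plus $\epsilon_m\epsilon_r$ for the immediate effects.
- For a delayed effect, estimate each $\eta$ by $\langle\hat Y_{t+1}-\hat q(X_t)\rangle$. The bias is $\mathbb E\delta+\mathbb E\xi_m+\mathbb E\xi_r$. The two processes have the same current rule, so $\xi_r$ cancels in the difference. The error is $\epsilon_q+\epsilon_\pi\epsilon_m$.

The smallest applicable bound is at most a constant times $\mathfrak r+\epsilon_\omega\epsilon_q$.

**Part II. The nuisance terms.** We use the two-point argument: if two laws or mixtures are at total variation distance less than $1/2$, and their effects differ by $\Delta$, then $\mathcal R\ge\Delta/2$. Take the nuisances of $P_0$ as pilots and apply Lemma A.3.

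In Lemma A.4, choose $\alpha\le c\epsilon_x$ and $\beta\le c\epsilon_y$ so that $\alpha\beta$ is a small multiple of $\min(\epsilon_x\epsilon_y,\epsilon_z)$. Omit $\epsilon_z$ when there is no third nuisance. The rows of the table together give $\mathcal R\ge c\mathfrak r$.

For fixed $T$, Lemma A.5 with $k=T$ gives $\mathcal R\ge c_T\epsilon_\omega\epsilon_q$. For arbitrary $T$, that lemma and Pinsker's inequality give, for every $k$,
$$\mathcal R\ge\min\{c_k\epsilon_\omega\epsilon_q,\ c\,2^{k/2}n^{-1/2}\},$$
where $c$ does not depend on $k$. Hence $\sqrt n\,\mathcal R$ is unbounded whenever $\sqrt n\,\epsilon_\omega\epsilon_q$ is. This proves the second assertion of the theorem.

**Part III. The parametric term.** We give a family in which all five nuisances are fixed. Let $U$ be a sign read from $\Xi$ through a known assignment. Give $M$ and $R$ the means $A/2$ and $U\{Z+(1+A)M\}/8$.

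With probability $1/2$, draw $(U',Z')$ afresh with means $(\lambda,0)$. Otherwise keep $U'=U$ and give $Z'$ the mean $(1-A)M$.

In every stationary law, $U$ has mean $\lambda$ and is independent of $Z$, whose law is free of $\lambda$. Thus $\omega$ is free of $\lambda$. Equation (1) is solved, up to a constant, by $V=UZ/8+c'U$ with $c'$ free of $\lambda$. Thus $\lambda$ changes $q$ only by a constant.

On the other hand, $\mathrm{IDE}=\mathrm{IME}=\lambda/16$ and $\mathrm{DME}=-\mathrm{DDE}=\lambda/32$. The divergence from $\lambda=0$ is $O(n\lambda^2)$. Taking $\lambda=cn^{-1/2}$ completes the proof. ∎

## D Proof of Theorem 6.3

**Part I. Expansion.** Let $H$ be the left side of (3) at the true $\eta$, so that $\hat\eta_D-\eta=H/\langle\hat\omega\hat w\rangle$. The denominator tends to one. Adding a constant to $\hat q$ does not change $H$, so we may assume $\|\hat q-q\|\le\epsilon_q$.

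If $D=\{m,r\}$, stationarity gives
$$\mathbb EH=\mathbb E[\hat\Omega_{0,1}\{\hat Y_1-\hat q(X_0)-\eta\}].$$
This is $o(n^{-1/2})$ by (4), (6) and (7).

For $x\in\{m,r\}$, the definition of $\hat e^x$ gives $\|\mathbb E[\hat e^x\mid S]\|\le C\epsilon_x$. By (2),
$$|\mathbb E[\hat B(O_0)\hat e^x(O_1)]|=\big|\mathbb E\big[(\hat B-B)(O_0)\,\mathbb E\{\hat e^x(O_1)\mid S_1\}\big]\big|\le C(\epsilon_\dagger+\epsilon_\pi)\epsilon_x .$$
Omitting the corrections outside $D$ therefore preserves $\mathbb EH=o(n^{-1/2})$.

Each summand of $H$ differs by $o(1)$ in $L_2$ from its version with the true nuisances. Lemma A.1 now yields
$$\hat\theta_D-\theta=\langle\psi\rangle+\sum_{x\in D}\langle\zeta^x\rangle+o_p(n^{-1/2}).$$

**Part II. Limit law.** The leading term is the average of the $n$ bounded martingale differences
$$\psi(O_t)+1(t\ge1)\frac T{T-1}\sum_{x\in D}\zeta^x(O_{t-1},O_t).$$
By (2) and the Markov property, $\zeta^x(O_{t-1},O_t)$ is orthogonal to every function of $O_t$. Also $\zeta^m$ and $\zeta^r$ are orthogonal, because $\mathbb E[e^r\mid X]=0$.

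The average squared difference therefore has mean $\sigma_D^2$, and it concentrates by Lemma A.1. For bounded martingale differences, convergence of this average to $v$ implies the limit $N(0,v)$ (McLeish, 1974). The same $L_2$ convergence and Lemma A.1 give consistency of the variance estimate, with $\hat\eta_D$ used in $\hat\psi$.

**Part III. Safeguards.** Lemmas A.1 and A.2 and a union bound show that, with probability tending to one, $|\hat\theta^{(k)}-\theta|\le C^kn^{-1/3}$ for all the $k$ used. Since $k\le\lceil\log\log n\rceil$, this bound is $o(n^{-1/4})$, whereas $\ell_k\ge c(\log n)^{-C}$. With probability tending to one, neither safeguard changes $\hat\theta_D$. ∎

Along a local sequence, $\eta=\mathbb E[V(S')-q]$ converges to its value at $P_0$. The functions $\psi$ and $\zeta^x$ then differ by $o(1)$ in $L_2$ from fixed functions of the finite-valued coordinates. Hence $\sigma^2$ and $\tau_x^2$ converge to their values at $P_0$. Under the hypotheses of Theorem 6.3, $\hat\theta_D$ is therefore regular when $T$ is fixed or diverges.

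## E Proof of Theorem 6.4

Suppose an estimator is regular at $P_0$ with variance $v$. Consider labelled models $P_n$ whose representations are local, with $\sqrt n\{\theta(P_n)-\theta(P_0)\}\to\Delta$. Suppose the divergence of their visible laws from that of $P_0$ has limit superior at most $L<\infty$.

Regularity holds along every sequence of cell assignments, and hence under their mixtures. By Lemma A.3, $\sqrt n\{\hat\theta-\theta(P_0)\}$ tends to $N(\Delta,v)$ under the augmented visible laws. It tends to $N(0,v)$ under $P_0$. Data processing and lower semicontinuity of the divergence give
$$\Delta^2\le2vL. \tag{9}$$
This argument also applies along subsequences. Below, $h>0$ denotes a sufficiently small constant.

**Part I. Necessity of (4).** If (4) fails, one of its products satisfies $\epsilon_x\epsilon_y\ge cn^{-1/2}$ along a subsequence. Choose $\alpha\beta=hn^{-1/2}$ in Lemma A.4 or A.5, within the error bounds. The bound for a third nuisance is respected because it is at least $n^{-1/2}$.

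In Lemma A.4 we get $L=0$ and, along a further subsequence, $\Delta\ne0$. This contradicts (9). In Lemma A.5, (9) gives $v\ge c\,2^k$ for every $k$, which is impossible.

**Part II. The variance bound.** All residuals in this part are those of $P_0$. Put $\lambda=hn^{-1/2}$ and $\alpha=c\epsilon_\omega$.

*Construction.* Introduce signs $U_{jx}$ for $j=1,2$ and $x\in D$. Given the preceding tuple $O$, they are independent with means $\alpha B_j(O)$. Multiply the conditional laws of $M$, $R$ and $Z'$ by
$$1+\lambda\psi^x+1(x\in D)\frac\lambda\alpha\big(U_{1x}e_1^x-U_{2x}e_2^x\big),\qquad x=m,r,q\ \text{ respectively}.$$
These factors have conditional mean one. They are positive for large $n$, since $\lambda/\alpha=O(h\epsilon_x)$ for $x\in D$.

Each factor is affine in its own labels. Under the behavior policy or any rule, averaging over the labels therefore replaces it by $1+\lambda\phi^x$, where
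$$\phi^x(O_{t-1},O_t)=\psi^x(O_t)+1(x\in D)\,\zeta^x(O_{t-1},O_t).$$
The three $\phi^x$ are orthogonal, using the conditional independence of $R$ and $Z'$. Hence
$$I:=\sum_x\mathbb E(\phi^x)^2=\sigma^2+\sum_{x\in D}\tau_x^2 .$$

*Error bounds.* The behavior policy is unchanged. For $x\in\{m,r\}$, the corresponding nuisance changes by $O\{\lambda+1(x\in D)\lambda/\alpha\}$. Each stationary law of $(Z,U)$ changes by $O(\alpha+\lambda)$, and so does $\omega$.

The transition from $(Z,A,M)$ does not depend on the current label, and all later labels average out as above. Thus $q$ does not depend on the label and changes by $O(\lambda)$. Choosing $c$ and then $h$ small makes the sequence local.

*Divergence.* After the first tuple of a trajectory, the visible conditional likelihood ratio is $\prod_x(1+\lambda\phi^x)$. The first tuple has likelihood ratio $1+O(\lambda)$. The divergence is therefore
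$$\tfrac12N(T-1)\lambda^2I+O(n\lambda^3+N\lambda^2)\longrightarrow\tfrac12h^2I .$$

*Change in the effect.* Fix a process $j$ and keep $V_j$ at its value under $P_0$. In the perturbed stationary process, $V_j(Z')-V_j(Z)$ has mean zero. The change in $\eta_j$ is therefore the stationary mean of the change in $g_j+K_jV_j$.

By the definitions of the three residuals, this change, given the preceding tuple $O_0$, is
$$\lambda\sum_x\mathbb E[e_j^x(O_1)\phi^x(O_0,O_1)\mid O_0]+O(\lambda^2).$$
The stationary law of $O_0$ under the past rule has density $\omega_jw_j+O(\lambda)$ relative to $P_0$, and $\omega_jw_j=\omega_j(Z_1)+B_j(O_0)$. Subtracting the two processes gives
$$\theta(P_n)-\theta(P_0)=\lambda\sum_x\mathbb E[(\psi^x+\zeta^x)\phi^x]+O(\lambda^2)=\lambda I+O(\lambda^2).$$
Thus $\Delta=hI$, and (9) yields $v\ge I$.

**Part III. Necessity for efficiency.** Use the model $P_\circ$ of Section 7, in which $B_j=w_j-1$.

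For the immediate effects, $\zeta^x=(2A_0-1)\psi^x(O_1)$, and the definitions show that $\psi^m$ and $\psi^r$ are nonzero. For the delayed effects, $\zeta^x=(w_1-w_2)(X_0)\,e^x(O_1)$, with $e^m=(1-A)M/4$ and $e^r=2(1-A)(R-r)$. Hence $\tau_m,\tau_r>0$ for all four effects. Part II therefore applies, along a subsequence, unless $\epsilon_\omega(\epsilon_m+\epsilon_r)=o(n^{-1/2})$.

It remains to treat a delayed effect with $\epsilon_m\epsilon_x\ge cn^{-1/2}$ along a subsequence, for some $x\in\{m,r\}$. Here $\theta(P_\circ)=0$ and $\psi=(w_1-w_2)Z'/8$. We must perturb the model while keeping both $\omega$ and $q$ within order $n^{-1/2}$ of their pilots.

*Construction.* Fix a real number $\gamma$. Put $\lambda=hn^{-1/2}$, $\alpha=c\epsilon_m$ and $\beta=\gamma\lambda/\alpha$. The label is a pair of signs $(U,W)$, with $U$ fresh and uniform at each step.

Add $\alpha UA$ to the mean of $M$. If $x=m$, also add $\beta W(1-A)$ to it. If $x=r$, add $\beta W/8$ to the mean of $R$ instead. In both cases $g=(Z+\beta W)/8$. Give $(Z',W')$ the conditional probabilities
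$$\frac14\left[1+\lambda\psi+(1-A)M\Big\{\frac U4(W'-\beta Z')-\frac\alpha2W'\Big\}\right]. \tag{10}$$

*Error bounds.* The changes in $p_m$ and $r$ are within their bounds for small $c$ and $h$.

In $\mathcal Pg$, the two terms containing $U$ cancel, leaving $\mathcal Pg=O(\lambda)$. Since $q=\sum_{t\ge0}(\mathcal P\Gamma)^t(\mathcal Pg-\eta)$ up to a constant, $q$ changes by $O(\lambda)$.

Now average the last term inside the brackets of (10) over $U$ and $M$.

- Under $G$, we have $\mathbb E[UM]=\alpha$ and $\mathbb EM=1/2$. The terms in $W'$ cancel, and the average is $-\alpha\beta Z'/4$.
- Under $\pi_e$, the average is zero.
- Under $\pi_0$, it is $-\alpha\beta WW'/2$ if $x=m$, and zero if $x=r$.

The behavior kernel is the average of the last two kernels. All stationary laws are thus within $O(\lambda)$ of uniform, so $\omega=1+O(\lambda)$. The sequence is local.

*Change in the effect.* These averages also show that $W$ has mean zero in every stationary law. The marginal law of $(A,M)$ under each rule is then unchanged, and
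$$\theta(P_n)=\lambda(\sigma^2\pm\gamma/32),$$
with the plus sign for DDE and the minus sign for DME.

*Divergence.* In the observed process, $U$ affects only $M$ when $A=1$, and only the transition when $A=0$. It therefore averages out. Given the visible past and $Z_t$, the sign $W_t$ has mean $-\frac\alpha2(1-A_{t-1})M_{t-1}\{1+O(\lambda)\}$. The visible conditional likelihood ratio is
$$1+\lambda(\psi-\gamma\zeta/2)+O(\lambda^2),\qquad \zeta=(1-A_{t-1})M_{t-1}f(O_t),$$
where $f=(1-A)M$ if $x=m$, and $f=R/\{8(1+rR)\}$ if $x=r$.

Under $P_\circ$, the factor $(1-A_{t-1})M_{t-1}$ has mean zero and is independent of $O_t$. Thus $\zeta$ is orthogonal to $\psi(O_t)$. Computing the divergence as in Part II and applying (9) gives
$$v\ge\frac{(\sigma^2\pm\gamma/32)^2}{\sigma^2+\gamma^2\,\mathbb E\zeta^2/4}.$$
Since $\sigma^2>0$, the right side exceeds $\sigma^2$ for small $\gamma$ of the appropriate sign. ∎
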